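# What geometric denoising autoencoders learn at finite noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In a vector space, the excess risk of a denoising autoencoder, integrated over noise levels, controls relative entropy. The usual proof rests on Tweedie's formula, which fails on manifolds: the optimal reconstruction under squared geodesic distance is a posterior Fréchet mean, and its residual is not the score. We show that the conclusion survives. On every closed Riemannian manifold, with Brownian or Riemannian Gaussian noise, each noise-conditional reconstruction function determines a probability distribution. The Kullback–Leibler divergence from the data to this distribution is at most a constant times the integrated excess risk. The constant does not depend on the data or the autoencoder, there is no additive bias, and the data distribution is arbitrary. For wrapped Gaussian noise and compactly supported data on Hadamard manifolds, we prove the same bound and a matching converse. We also show that the weighting of noise levels is optimal, and that a single level can fail to determine the data.

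## 1 Introduction

Denoising is a standard way to make an autoencoder learn the distribution of its data. In a vector space the reason is well understood. The optimal denoiser gives the score of the noisy data (Efron, 2011; Vincent, 2011; Alain & Bengio, 2014), and the cost of denoising with the wrong prior, integrated over noise levels, equals a relative entropy (Verdú, 2010).

Jang et al. (2023) introduced the geometric denoising autoencoder (GDAE) for manifold-valued data. It measures reconstruction error by squared geodesic distance. For smooth positive densities, they showed that it recovers the score as the noise tends to zero. The same loss is now used across noise levels to train generative models of proteins and materials (Zaghen et al., 2026).

At finite noise, the link between this loss and the score breaks. Jaffe et al. (2026) show that the score describes a different, "tangential" denoiser, whose risk is within $O(\sigma^5)$ of optimal as the noise scale $\sigma$ tends to zero. Ng et al. (2026) show that exact minimizers of the geodesic loss can give incorrect flow-matching velocities. Neither comparison has an error term that vanishes with the excess risk. Likelihood and sampling guarantees for Riemannian diffusion models (De Bortoli et al., 2022; Huang et al., 2022; Xu et al., 2026) concern score estimation, so they do not cover the GDAE.

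The loss of information can be complete. For example, on the circle there are arbitrarily small noise levels at which the optimal GDAE for some nonuniform density is exactly the identity map (Proposition 1).

In this paper we prove that the noise levels together retain all the information, and retain it stably. The integrated excess risk of any GDAE bounds the relative entropy from the data to a distribution defined by that GDAE alone. The data may be discrete, singular or multimodal, and Fréchet means need not be unique. To our knowledge, even exact identifiability was not known in this generality.

Section 2 recalls the Euclidean theory, Section 3 states the results, and Section 4 gives consequences and two limiting examples. Proofs are in the appendices.

## 2 Denoising autoencoders for Euclidean data

Let $X\sim\mu$ in $\mathbb R^n$, let $Y_t\sim N(X,tI)$ with $t=\sigma^2$, and let $d$ be the Euclidean distance. A *reconstruction function* is a Borel map $(t,y)\mapsto r_t(y)$. Write $\mathrm{mmse}_t(\mu)$ for the smallest possible value of $E\,d(r_t(Y_t),X)^2$. The *integrated excess risk* is

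$$\mathcal E_\mu(r)=\int_0^T\Big(E\,d(r_t(Y_t),X)^2-\mathrm{mmse}_t(\mu)\Big)\frac{dt}{2t^2}\in[0,\infty].\tag{1}$$

If $p_t$ is the density of $Y_t$, the optimal reconstruction function satisfies Tweedie's formula

$$r^\mu_t(y)=y+t\nabla\log p_t(y).\tag{2}$$

For $T=\infty$ and distributions with finite second moments, Verdú (2010) proved that

$$\mathrm{KL}(\mu\|\nu)=\mathcal E_\mu(r^\nu).\tag{3}$$

This extends the I-MMSE relation of Guo et al. (2005). For an arbitrary $r$, a corresponding inequality, with a term for the initial distribution, holds for the output of the reverse diffusion (Song et al., 2021). Analogues for other channels, such as the Poisson channel (Atar & Weissman, 2012), also use losses whose optimal estimator is a conditional expectation.

## 3 Denoising autoencoders for non-Euclidean data

### 3.1 Components of the geometric autoencoder

Let $\mathcal M$ be a connected smooth Riemannian manifold of dimension $n$, with geodesic distance $d$ and volume element $dy$.

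**Data distribution:** The data follow any $\mu\in\mathcal P(K)$, the set of Borel probability measures on a compact set $K\subset\mathcal M$. When $\mathcal M$ is closed (compact without boundary), we take $K=\mathcal M$.

**Data corruption process:** Given $X=x$, the input $Y_t$ has density $q_t(y|x)$. We treat three settings.

- **(B)** $\mathcal M$ is closed, and $q_t$ is the heat kernel of $\frac12\Delta$.
- **(R)** $\mathcal M$ is closed, and $q_t(y|x)\propto e^{-d(x,y)^2/2t}$, as in Jaffe et al. (2026).
- **(W)** $\mathcal M$ is a Hadamard manifold (complete, simply connected and nonpositively curved), and $Y_t=\mathrm{Exp}_x(w)$ with $w\sim N(0,tI)$, as in Jang et al. (2023).

Settings (B) and (R) include spheres, tori and rotation groups. Setting (W) includes hyperbolic space and positive-definite matrices with the affine-invariant metric.

**Reconstruction error:** Reconstruction functions now take values in $\mathcal M$, and $\mathcal E_\mu(r)$ is given by (1) for a fixed $0<T<\infty$. An optimal reconstruction $r^\mu_t(y)$ is a Fréchet mean of the posterior, that is, a minimizer of $z\mapsto E[d(z,X)^2\mid Y_t=y]$. We allow any Borel selection of minimizers.

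**Logarithm:** A *logarithm of $x$ at $z$* is a vector $\xi\in T_z\mathcal M$ with $\mathrm{Exp}_z\xi=x$ and $|\xi|=d(z,x)$. We fix a Borel selection $\mathrm{Log}_zx$.

### 3.2 Reconstruction error controls relative entropy

**Theorem 1.** *In each of the settings (B), (R) and (W), there is a constant $C=C(\mathcal M,K,T)$ with the following property. For every reconstruction function $r$, there is $\nu_r\in\mathcal P(K)$ such that*

$$\mathrm{KL}(\mu\|\nu_r)\le C\,\mathcal E_\mu(r)\qquad\text{for all }\mu\in\mathcal P(K).\tag{4}$$

*The functional $\nu\mapsto\mathcal E_\nu(r)$ is convex. Unless it is identically infinite, it has a unique minimizer, and this minimizer serves as $\nu_r$.*

The definition of $\nu_r$ uses no data. If $r=r^\nu$, then $\nu_r=\nu$. Hence the optimal GDAEs on any interval $(0,T]$ determine the data distribution.

In nonpositive curvature, both directions of (3) hold up to a constant.

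**Theorem 2.** *In setting (W), there is $C=C(\mathcal M,K,T)$ such that, for all $\mu,\nu\in\mathcal P(K)$,*

$$C^{-1}\mathcal E_\mu(r^\nu)\le\mathrm{KL}(\mu\|\nu)\le C\,\mathcal E_\mu(r^\nu).\tag{5}$$

We obtain both theorems by integrating the following inequality along mixtures of two distributions.

**Theorem 3.** *In each setting, there is $C=C(\mathcal M,K,T)$ such that, for every $\lambda\in\mathcal P(K)$, every bounded Borel function $f$, and $X\sim\lambda$,*

$$\mathrm{Var}_\lambda f\le C\int_0^TE\,\Big|E\big[f(X)\,\mathrm{Log}_{r^\lambda_t(Y_t)}X\;\big|\;Y_t\big]\Big|^2\frac{dt}{t^2}.\tag{6}$$

*In setting (W), the integral is also at most $C\,\mathrm{Var}_\lambda f$.*

As the noise decreases, the posterior variance of $f$ dissipates at a rate governed by a covariance taken at the *input* $Y_t$. The reconstruction error sees a covariance taken at the *output*. One can vanish while the other does not, so we compare them in two indirect ways.

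First, over a window of $1/t$ of length $S$, we bound the error in the comparison by $O(S^{-1/10})$ times the remaining variance. These errors are summable over windows of doubling length.

Second, we handle the initial window by a rigidity argument. At inputs that carry a non-negligible share of the variance, a small-noise posterior has one of two forms. Either $f$ is constant away from the input, or the posterior lies on one minimizing geodesic. In both cases, if the output covariance vanishes, so does the input covariance.

Appendix C proves Theorem 3, and Appendix D deduces Theorems 1 and 2.

## 4 Case studies

### 4.1 Stable identification and mutual information

Write $\|\mu-\nu\|$ for the total variation norm. For a discrete label $U$, let $\mu_U$ be the conditional law of $X$ given $U$.

**Corollary 1.** *In each setting, for all $r$, $\mu$, $\nu$ and $X\sim\mu$,*

$$\|\mu-\nu\|^2\le C\big(\mathcal E_\mu(r)+\mathcal E_\nu(r)\big),\qquad I(U;X)\le C\int_0^T\big(\mathrm{mmse}_t(\mu)-E\,\mathrm{mmse}_t(\mu_U)\big)\frac{dt}{t^2}.$$

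*In setting (W), the last integral is also at most $C\,I(U;X)$.*

*Proof.* The first bound follows from (4), Pinsker's inequality and the triangle inequality. For the others, apply Theorems 1 and 2 to the data $\mu_U$ and the function $r^\mu$, and average over $U$. □

### 4.2 A single noise level on the circle

In $\mathbb R^n$, formula (2) recovers $p_t$, and hence $\mu$, from any one noise level. This fails on manifolds.

**Proposition 1.** *On the circle with Brownian noise, there are arbitrarily small $t$ at which the identity is the unique optimal reconstruction both for the uniform density and for a smooth positive nonuniform density.*

### 4.3 The weighting of noise levels

**Proposition 2.** *Suppose $K$ is infinite, and let $a:(0,T]\to[0,1]$ be measurable with $a(t)\to0$ as $t\to0$. Then Theorem 1 is false if the weight $t^{-2}$ in (1) is replaced by $a(t)t^{-2}$.*

Both propositions are proved in Appendix E.

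## 5 Conclusion

Geodesic denoising across noise levels controls the data distribution in relative entropy, even though it does not return the score.

Three questions remain. Our constant is not explicit, because Lemma 6 uses compactness. The distribution $\nu_r$ solves a convex problem, but we give no efficient sampler for it, and we do not claim that substituting $r$ into a reverse diffusion produces it. Finally, we do not treat wrapped Gaussian noise on closed manifolds, where the density can be singular at conjugate points.

# Appendix

## A Mathematical backgrounds

Constants $c,C>0$ depend only on $\mathcal M$, $K$, $T$ and the setting, and may change from line to line. Put $\rho=\operatorname{diam}K$ and $\Omega=\{y:d(y,K)\le\rho+5\}$. Fix $\delta>0$ such that $3\delta$ is less than the injectivity radius on $\Omega$. Every Fréchet mean of a $K$-valued random variable lies within distance $\rho$ of $K$.

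We use the semiconcavity of the squared distance. For $x,z\in\Omega$, any logarithm $\xi$ of $x$ at $z$, and any $w\in T_z\mathcal M$,

$$\tfrac12d(x,\mathrm{Exp}_zw)^2\le\tfrac12d(x,z)^2-\langle\xi,w\rangle+C_0|w|^2.\tag{7}$$

For $|w|\le1$ this follows from the second variation formula, and for $|w|>1$ from the triangle inequality. On a Hadamard manifold, $\frac12d(x,\cdot)^2$ is smooth and its Hessian is at least the identity.

The next lemma is a quantitative form of the observation of Le & Barden (2014) that logarithms at a Fréchet mean are almost surely unique.

**Lemma 1.** *Let $X$ take values in $K$, let $F(z)=\frac12E\,d(z,X)^2$, and let $m$ minimize $F$. Let $\xi$ be a possibly random logarithm of $X$ at $m$, and let $\eta$ be a logarithm of $y\in\Omega$ at $m$. Then $E\xi=0$ and $F(y)\le F(m)+C_0|\eta|^2$. Moreover, for every event $A$,*

$$\big(E[1_A|\xi-\eta|]\big)^2\le C\,E[1_A\,d(X,y)].\tag{8}$$

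*Proof.* Averaging (7) gives $0\le F(\mathrm{Exp}_mw)-F(m)\le-\langle E\xi,w\rangle+C_0|w|^2$. This proves the first two claims.

Now let $|w|\le1$. On $A$, replace $X$ by $y$ in both squared distances, at a cost of at most $C\,d(X,y)$, and apply (7) with $\eta$. Off $A$, apply (7) with $\xi$. Writing $u=E[1_A(\eta-\xi)]$ and using $E\xi=0$, we get

$$0\le-\langle u,w\rangle+C_0|w|^2+C\,E[1_A\,d(X,y)].$$

Since $|u|\le C$, we may take $w=cu$ with $c$ small. This gives $|u|^2\le C\,E[1_A\,d(X,y)]$. Apply this bound to the subevents of $A$ on which a given orthonormal coordinate of $\xi-\eta$ has a given sign. Summing proves (8). □

## B Estimates for the corruption processes

**Lemma 2.** *There is a Borel field $v_t(x,y)\in T_y\mathcal M$, equal to $t\nabla_y\log q_t(y|x)$ for almost every $y$, with the following properties. For all sufficiently small $t$, all $x\in K$, $y\in\Omega$ and $w\in T_y\mathcal M$, with $d=d(x,y)$:*

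- **(K1)** $\;|t\log q_t+\frac12d^2|\le Ct\log(1/t)$.
- **(K2)** $\;cd^2-Ct\le t^2\partial_t\log q_t\le C(d^2+t)$.
- **(K3)** $\;|v_t-\mathrm{Log}_yx|\le C(d^2+t)$.
- **(K4)** $\;\frac12d(x,\mathrm{Exp}_yw)^2\le\frac12d^2-\langle v_t,w\rangle+C|w|^2+Ct\log(1/t)$.
- **(K5)** $\;\partial_tq_t-\frac12\Delta_yq_t\le C(1+d^2/t)\,q_t$, *weakly in $y$.*

*In setting (W), we also have $|v_t-\mathrm{Log}_yx|\le Ct$, and (K5) holds with an absolute value on the left.*

*Proof.* Write $q_t=(2\pi t)^{-n/2}e^{-d^2/2t}\omega$. In every setting $q_t$ is locally Lipschitz in $y$.

*Settings (R) and (W).* In (R), $\omega$ does not depend on $y$, and Laplace's method shows that $\log\omega$ and $\partial_t\log\omega$ are uniformly bounded. In (W), $\omega$ is the reciprocal Jacobian of $\mathrm{Exp}_x$. It is smooth, positive and independent of $t$, and $|\nabla_y\log\omega|\le Cd$.

Set $v_t=\mathrm{Log}_yx+t\nabla_y\log\omega$. Then (K1)–(K3) are immediate, and (K4) follows from (7). Direct differentiation gives (K5), using the weak Laplacian comparison $\Delta_y(d^2/2)\le n+Cd^2$. In (W) we also have $\Delta_y(d^2/2)\ge n$, which gives the two-sided bound.

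*Setting (B).* Put $v_t=t\nabla_y\log q_t$. We use three published estimates, valid on closed manifolds for $0<t<1$.

1. $c\le\omega\le Ct^{-(n-1)/2}$ (Hsu, 2002, Theorem 5.3.4).
2. $|\nabla_y^j\log q_t|\le C(d/t+t^{-1/2})^j$ for $j=1,2$ (Stroock & Turetsky, 1998; Hsu, 1999).
3. $\partial_t\omega$ and $\nabla_y\omega$ are uniformly bounded on $\{d\le\delta\}$ (Ludewig, 2019, Theorem 1.1).

The first gives (K1), and the heat equation gives (K5). The first and third give

$$v_t=\mathrm{Log}_yx+O(t),\qquad t^2\partial_t\log q_t=\tfrac12d^2+O(t)\qquad\text{when }d\le\delta.\tag{9}$$

By the second, $v_t$ and $t^2\partial_t\log q_t$ are bounded everywhere. It remains to prove (K4), and the lower bound in (K2) when $d>\delta$.

Fix $\theta=\min\{1/2,\delta/(2\rho)\}$. Let the random point $z$ have the bridge density $q_{(1-\theta)t}(z|x)\,q_{\theta t}(y|z)/q_t(y|x)$. By (K1), this density is at most $t^{-C}e^{-a(z)/t}$, where

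$$a(z)=\frac{d(x,z)^2}{2(1-\theta)}+\frac{d(z,y)^2}{2\theta}-\frac{d^2}2\ \ge\ \frac{(d(z,y)-\theta d)^2}{2\theta(1-\theta)}.$$

Hence $E\,a(z)\le Ct\log(1/t)$. Also, outside an event of probability $O(t)$, we have $|d(z,y)-\theta d|\le\theta\delta/2$, and in particular $d(z,y)\le\delta$.

Apply $\nabla_y$ and $\frac12\Delta_y$ to the semigroup identity. Using (9) off the exceptional event and boundedness on it, we obtain

$$v_t=\theta^{-1}E\,\mathrm{Log}_yz+O(t),\qquad t^2\partial_t\log q_t=\frac{E\,d(z,y)^2}{2\theta^2}+O(t).$$

When $d>\delta$, the second expression is at least $d^2/8-Ct$, which completes (K2). For $y'=\mathrm{Exp}_yw$, the triangle inequality and (7) give

$$\tfrac12d(x,y')^2\le\frac{d(x,z)^2}{2(1-\theta)}+\frac{d(z,y')^2}{2\theta}\le\tfrac12d^2+a(z)-\theta^{-1}\langle\mathrm{Log}_yz,w\rangle+C|w|^2.$$

Averaging over $z$ proves (K4). □

## C Proof of Theorem 3

Fix $\lambda$ and $f$. At a pair $(t,y)$, let $p=\int q_t(y|x)\,\lambda(dx)$. Expectations and covariances refer to the posterior $q_t(y|x)\lambda(dx)/p$ unless stated otherwise. Put

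$$m=r_t^\lambda(y),\qquad\xi=\mathrm{Log}_mX,\qquad v=v_t(X,y),\qquad\bar f=Ef,$$

$$Z=\mathrm{Cov}(f,v),\qquad G=\mathrm{Cov}(f,\xi)=E[f\xi],\qquad V=p\,\mathrm{Var}f=\min_{a\in\mathbb R}\int(f-a)^2q_t\,d\lambda.$$

Let $\chi(y)=\min\{1,(\rho+4-d(y,K))_+\}$, so that $\chi\equiv1$ on closed manifolds. As functions of $s=1/t$, define

$$D(s)=\int\chi V\,dy,\qquad\Phi(s)=\int\chi p|Z|^2dy,\qquad\Gamma(s)=\int\chi p|G|^2dy.$$

The integral in (6) is at least $\int_{1/T}^\infty\Gamma\,ds$. Throughout, $S_0\ge1/T$ is a sufficiently large constant.

### C.1 Dissipation of the posterior variance

In Euclidean space, the following estimate is the identity $-D'=\Phi$, familiar from stochastic localization (Eldan, 2013).

**Lemma 3.** *For $s\ge S_0$,*

$$-D'\le2\Phi+Cs^{-2}D.$$

*In setting (W), also $\Phi\le-2D'+Cs^{-2}D$. Moreover, $D(s)\to0$ as $s\to\infty$, and*

$$c(s)\,\mathrm{Var}_\lambda f\le D(s)\le\mathrm{Var}_\lambda f,$$

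*where $c(s)>0$ does not depend on $\lambda$ or $f$.*

*Proof.* The upper bound on $D$ is the law of total variance. The lower bound holds because $q_t$ has a positive minimum on $K\times\Omega$.

If $f$ is continuous, extend it continuously to $\Omega$ and take $a=f(y)$ in the definition of $V$. Then (K1) gives $D(s)\to0$. The general case follows by density, since $\sqrt{D(s)}$ is a seminorm in $f$ bounded by $\|f\|_{L^2(\lambda)}$.

Write a dot for $\partial_t$. Since $\bar f$ attains the minimum defining $V$,

$$\dot D=\iint\chi\,(f-\bar f)^2\,\dot q_t\,dy\,d\lambda.$$

Put $Q=\iint\chi(f-\bar f)^2d(x,y)^2q_t\,dy\,d\lambda$. Test (K5) against the nonnegative Lipschitz function $y\mapsto\chi(y)(f(x)-\bar f(y))^2$, and integrate in $x$. Since $\int(f-\bar f)\nabla q_t\,d\lambda=p\nabla\bar f=pZ/t$ almost everywhere,

$$\dot D\le t^{-2}\Phi+\frac Ct\int|\nabla\chi|\,V\,dy+CD+\frac CtQ.\tag{10}$$

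Fix $x_0\in K$. If $d(y,K)\ge\rho+3$ and $d(z,x_0)\le1$, then (K1) gives $q_t(y|x)\le t\,q_t(z|x)$ for all $x\in K$. Thus $V(y)\le tV(z)$, and integrating in $z$ gives $V(y)\le CtD$. The cutoff term in (10) is therefore at most $CD$.

By (K2), $cQ\le t^2\dot D+CtD$. Hence $(1-C't)\dot D\le t^{-2}\Phi+CD$ for a constant $C'$. As $-D'=t^2\dot D$, this proves the first inequality.

In (W), the other side of (K5) similarly gives $(1+C't)\dot D\ge t^{-2}\Phi-CD$. This proves the second. □

### C.2 Comparison over a window of noise levels

The next lemma applies to any law of $X$ on $K$, with a Fréchet mean $m$ and with $\xi$ and $v$ defined as above.

**Lemma 4.** *Let $1/t\ge S\ge S_0$, $y\in\Omega$ and $\ell=d(X,y)^2+t$. Suppose $Eg^2\le1$ and $E[|g|\ell]\le C_1/S$. Put $\alpha=E|g|$ and $\beta=E\ell$. Then*

$$|\mathrm{Cov}(g,v)|^2\le C\big(|\mathrm{Cov}(g,\xi)|^2+S^{-2}+S^{-1/10}\alpha\beta\big),$$

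*where $C$ may depend on $C_1$. In setting (W), the same holds with $v$ and $\xi$ exchanged.*

*Proof.* Let $\eta=\mathrm{Log}_my$. The triangle inequality and the minimality of $m$ give $|\eta|\le2\sqrt\beta$. Note that $\alpha\le1$.

*Case 1: $\beta\le S^{-1/10}$.* Since $S_0$ is large, $|\eta|\le\delta$. The differential $B$ of $\mathrm{Log}_m$ at $y$ and its inverse are uniformly bounded. Taylor's theorem and (K3) give

$$\xi=\eta+Bv+O(\ell)$$

when $d(X,y)\le\delta$. The same estimate holds when $d(X,y)>\delta$, because all its terms are bounded. Therefore

$$|\mathrm{Cov}(g,\xi)-B\,\mathrm{Cov}(g,v)|\le C(S^{-1}+\alpha\beta).$$

Since $\alpha^2\beta^2\le S^{-1/10}\alpha\beta$, both inequalities follow.

*Case 2: $\beta>S^{-1/10}$.* It suffices to prove the inequalities with error $C\alpha S^{-1/5}$. By Cauchy–Schwarz, $(E[|g|\sqrt\ell])^2\le C\alpha/S$. Since $|v|\le C\sqrt\ell$,

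$$|\mathrm{Cov}(g,v)+(Eg)Ev|^2\le C\alpha/S.\tag{11}$$

Put $\zeta=|\xi-\eta|\le C$, $L=S^{2/5}$ and $A=\{\zeta>L\,d(X,y)\}$. By (8), $E[1_A\zeta]\le C/L$. Thus $E[|g|\zeta1_A]$ is bounded both by $C\alpha$ and by $(E[\zeta^21_A])^{1/2}\le CL^{-1/2}$. Off $A$, we have $\zeta\le L\sqrt\ell$. Using $E\xi=0$, we obtain

$$|\mathrm{Cov}(g,\xi)-(Eg)\eta|^2\le(E[|g|\zeta])^2\le C\alpha\big(L^{-1/2}+L^2/S\big)\le C\alpha S^{-1/5}.\tag{12}$$

Next, average (K4), use $F(\mathrm{Exp}_yw)\ge F(m)$, and take $w$ to be a small constant multiple of $Ev$. With Lemma 1, this gives

$$|Ev|^2\le C\big(F(y)-F(m)\big)+Ct\log(1/t)\le C|\eta|^2+CS^{-1/5}.$$

Since $(Eg)^2\le\alpha$, combining this with (11) and (12) proves the claim.

In (W), strong convexity of $F$ gives $|\eta|\le|\nabla F(y)|\le|Ev|+Ct$. Then (11) and (12) give the exchanged inequality. □

The term $\alpha\beta$ need not be small at any given noise level. However, its integral over a window is bounded independently of the window's length.

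**Lemma 5.** *If $S_0\le S\le s$ and $J=[s+S,s+3S]$, then*

$$\int_J\Phi\le C\int_J\Gamma+CS^{-1/10}D(s).$$

*In setting (W), the same holds with $\Phi$ and $\Gamma$ exchanged.*

*Proof.* Fix $y\in\Omega$. Let $V_0$ and $\bar f_0$ be the values of $V$ and $\bar f$ at noise level $1/s$, and put $h=f-\bar f_0$. We may assume $V_0>0$, since otherwise $f$ is constant $\lambda$-almost everywhere.

For $\tau\in[s,4s]$, define

$$k_\tau(x)=(s/\tau)^Nq_{1/\tau}(y|x),\qquad\kappa_\tau=\int k_\tau\,d\lambda,\qquad b=-\partial_\tau\log k_\tau.$$

By (K2), we can choose the constant $N$ so that $c\ell\le b\le C\ell$, where $\ell=d(x,y)^2+1/\tau$. For $\tau\in J$, it follows that $k_\tau\le e^{-cS\,d(x,y)^2}k_s$.

Set $g=h\sqrt{\kappa_\tau/V_0}$. Under the posterior at noise level $1/\tau$,

$$Eg^2=\frac1{V_0}\int h^2k_\tau\,d\lambda\le1,\qquad E[g^2\ell^2]\le\sup_{u\ge0}\,(u+1/S)^2e^{-cSu}\le CS^{-2}.$$

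In particular $E[|g|\ell]\le C/S$, so Lemma 4 gives

$$\kappa_\tau|Z|^2\le C\kappa_\tau|G|^2+CV_0\big(S^{-2}+S^{-1/10}\alpha\beta\big).\tag{13}$$

Now $\alpha=(\kappa_\tau V_0)^{-1/2}\int|h|k_\tau\,d\lambda$. Differentiating in $\tau$,

$$\alpha'=\tfrac12\alpha\,Eb-E[|g|b]\ge c\,\alpha\beta-C/S.$$

Since $0\le\alpha\le1$ and $|J|=2S$, we conclude that $\int_J\alpha\beta\,d\tau\le C$.

Integrate (13) over $J$ and against $\chi\,dy$, using $4^{-N}p\le\kappa_\tau\le p$. This proves the lemma. The exchanged inequality in (W) follows in the same way. □

### C.3 Comparison at a single small noise level

**Lemma 6.** *For every $\varepsilon>0$, there are $s_\varepsilon$ and $C_\varepsilon$, independent of $\lambda$ and $f$, such that $\Phi(s)\le C_\varepsilon\Gamma(s)+\varepsilon D(s)$ for all $s\ge s_\varepsilon$.*

*Proof.* Since $p|Z|^2\le CV$, the inputs with $V<tD$ contribute at most $CtD$ to $\Phi$. After halving $\varepsilon$, it therefore suffices to prove that, for small $t$,

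$$|Z|^2\le C_\varepsilon|G|^2+\varepsilon\,\mathrm{Var}f\qquad\text{whenever }y\in\Omega\text{ and }V(y)\ge tD.$$

Suppose this fails. Then there are $t_j\to0$ and $\lambda_j,f_j,y_j,m_j$ that violate it with $C_\varepsilon=j$. Normalize $f_j$ to have posterior mean $0$ and posterior variance $1$. Then $\varepsilon\le|Z_j|^2\le C$ and $G_j\to0$.

*Step 1: passing to a limit.* Along a subsequence, $y_j\to y$, $m_j\to m$, and the posterior laws of $(X,f_j(X),\xi,v)$ converge weakly. Denote the limit variable by $(X,g,\xi,v)$. The second coordinates are bounded in $L^2$, and the others lie in compact sets. Uniform integrability gives

$$Eg=0,\qquad E[g\xi]=0,\qquad E[gv]\ne0.\tag{14}$$

The point $m$ is a Fréchet mean of $X$, and $\xi$ is almost surely a logarithm of $X$ at $m$. By (K4), almost surely,

$$\tfrac12d(X,\mathrm{Exp}_yw)^2\le\tfrac12d(X,y)^2-\langle v,w\rangle+C|w|^2\qquad\text{for all }w.\tag{15}$$

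Thus $v=\mathrm{Log}_yX$ whenever $y$ is not a cut point of $X$. In particular, $v=0$ on $\{X=y\}$.

*Step 2: a constraint on the support.* Let $\Sigma$ be the set of points $(x,a)$ in the support of $(X,g)$ with $x\ne y$. We claim that

$$(x,a),(x',a')\in\Sigma,\quad a\ne a'\quad\Longrightarrow\quad d(x,x')=d(x,y)+d(y,x').\tag{16}$$

Otherwise, a minimizing geodesic from $x$ to $x'$ contains a point $z$ with $d(x,z)<d(x,y)$ and $d(x',z)<d(x',y)$.

By (K3), $\log q_t(\cdot|x'')$ is $C/t$-Lipschitz near $z$, uniformly in $x''\in K$. Hence $V_j\ge cV_j(z)$ on the ball of radius $t_j$ about $z$. Since $\chi=1$ on this ball,

$$V_j(z)\le Ct_j^{-n}D_j\le Ct_j^{-n-1}V_j(y_j).\tag{17}$$

On the other hand, with $E_j$ denoting the $j$th posterior expectation,

$$\frac{V_j(z)}{V_j(y_j)}=\min_{b\in\mathbb R}E_j\Big[(f_j(X)-b)^2\,\frac{q_{t_j}(z|X)}{q_{t_j}(y_j|X)}\Big].$$

Choose small neighborhoods of $(x,a)$ and $(x',a')$. For large $j$, each has probability at least some $c_1>0$. By (K1), the ratio of kernels is at least $e^{c_2/t_j}$ on both, for some $c_2>0$. For any $b$, we have $|f_j-b|\ge|a-a'|/4$ on one of them. So $V_j(z)/V_j(y_j)$ grows exponentially in $1/t_j$. This contradicts (17) and proves (16).

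*Step 3: the case where $g$ equals a constant $a$ on $\{X\ne y\}$.* This includes the case $\Sigma=\emptyset$. Here $E[gv]=a\,Ev$, so (14) gives $a\ne0$ and $Ev\ne0$.

Let $\eta=\mathrm{Log}_my$. By (8), $\xi=\eta$ almost surely on $\{X=y\}$. Since $E\xi=0$ and $Eg=0$,

$$0=E[(g-a)\xi]=E[g-a]\,\eta=-a\eta.$$

Thus $m=y$. Averaging (15) and using the minimality of $m$ now gives $Ev=0$, a contradiction.

*Step 4: the remaining case.* Now $\Sigma$ contains points $(x_1,a_1)$ and $(x_2,a_2)$ with $a_1\ne a_2$. A minimizing curve has no corner. So, by (16), any minimizing geodesics from $y$ to two points of $\Sigma$ with different values leave in opposite directions.

Let $e_1$ be the direction toward $x_1$. Every point of $\Sigma$ then has either value $a_1$ and direction $e_1$, or value $a_2$ and direction $-e_1$. Hence $X=\gamma(U)$, where $\gamma(u)=\mathrm{Exp}_y(ue_1)$ and $U=\pm d(X,y)$.

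By (16), $\gamma$ is minimizing on the convex hull $J$ of the support of $U$, and $0$ is interior to $J$. Therefore $y$ is not a cut point of $X$, and $v=Ue_1$.

It remains to identify $\xi$. Put $R(u)=d(m,\gamma(u))$ and $\bar u=EU$. By the triangle inequality, the intervals $[u-R(u),u+R(u)]$ for $u\in J$ intersect pairwise. They therefore share a point $u_0$, and

$$E\,R(U)^2\ge E(U-u_0)^2\ge\mathrm{Var}\,U=E\,d(\gamma(\bar u),X)^2\ge E\,R(U)^2.$$

The last step uses the minimality of $m$. Equality holds throughout, so $u_0=\bar u$ and $|\xi|=|U-\bar u|$ almost surely.

Let $(U',\xi')$ be an independent copy. On the event $\{U<\bar u<U'\}$, which has positive probability, the geodesics from $m$ with initial velocities $\xi$ and $\xi'$ join to form a minimizing curve. Their directions are therefore opposite. By Fubini's theorem, $\xi=(U-\bar u)e_2$ almost surely, for a fixed unit vector $e_2$.

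It follows that $|E[g\xi]|=|E[gU]|=|E[gv]|$, which contradicts (14). □

### C.4 Proof of Theorem 3

Let $S\ge S_0$ and $\varepsilon>0$, to be chosen below. Put $s_*=\max\{S,s_\varepsilon\}$ and $D^*=\sup_{s\ge s_*}D(s)<\infty$.

Fix $s\ge s_*$, and apply Lemma 5 with the parameters $S_k=2^kS$ and $s_k=s-S+S_k$ for $k\ge0$. These satisfy $S_k\le s_k$, and the resulting windows tile $[s+S,\infty)$. Summing,

$$\int_{s+S}^\infty\Phi\le C\int_{s+S}^\infty\Gamma+CS^{-1/10}D^*.\tag{18}$$

On $[s,s+S]$, apply Lemma 6. Integrating Lemma 3 from $s$ to $\infty$ and taking the supremum over $s$ gives

$$D^*\le(C+2C_\varepsilon)\int_{s_*}^\infty\Gamma+\big(2\varepsilon S+CS^{-1/10}+C/S\big)D^*.$$

Here $C$ depends on neither $S$ nor $\varepsilon$. Choose $S$ so that $CS^{-1/10}+C/S\le1/4$, and then set $\varepsilon=1/(8S)$. The last term can now be absorbed on the left. Since $D^*\ge c(s_*)\mathrm{Var}_\lambda f$, this proves (6).

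In setting (W), Lemma 3 gives $\int_{S_0}^\infty\Phi\le C\,\mathrm{Var}_\lambda f$. Summing the exchanged form of Lemma 5 as in (18), with $s=S=S_0$, gives $\int_{2S_0}^\infty\Gamma\le C\,\mathrm{Var}_\lambda f$.

Two parts of the integral in (6) remain. Since $|\xi|\le2\rho$, we have $p|G|^2\le CV$ everywhere on $\mathcal M$. The range $1/T\le s\le2S_0$ therefore contributes at most $C\,\mathrm{Var}_\lambda f$. Finally,

$$\int(1-\chi)\,p|G|^2dy\le C\,\mathrm{Var}_\lambda f\;\sup_{x\in K}P\big(d(x,Y_t)\ge1\mid X=x\big)\le Cs^{-2}\,\mathrm{Var}_\lambda f,$$

which is integrable in $s$. □

## D Proofs of Theorems 1 and 2

### D.1 The excess risk along mixtures

For $\mu,\nu\in\mathcal P(K)$, let $\lambda_\theta=(1-\theta)\nu+\theta\mu$. For $0<\theta<1$, the function $f_\theta=d(\mu-\nu)/d\lambda_\theta$ is bounded and has mean zero under $\lambda_\theta$. Its variance $\mathcal I(\theta)$ is continuous on $(0,1)$, and

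$$\mathcal I(\theta)\ge\|\mu-\nu\|^2,\qquad\mathrm{KL}(\mu\|\nu)=\int_0^1(1-\theta)\,\mathcal I(\theta)\,d\theta.\tag{19}$$

The first relation is Cauchy–Schwarz. The second holds in $[0,\infty]$, by Tonelli's theorem and the identity

$$a\log\frac ab-a+b=\int_0^1\frac{(1-\theta)(a-b)^2}{(1-\theta)b+\theta a}\,d\theta.$$

At a pair $(t,y)$, write

$$F_\theta(z)=\tfrac12\int d(z,x)^2q_t(y|x)\,\lambda_\theta(dx),\qquad B(\theta)=\min_zF_\theta(z).$$

Let $p_\theta$, $m_\theta$ and $G_\theta$ be the quantities of Appendix C for $(\lambda_\theta,f_\theta)$. For a reconstruction function $r$, put

$$\psi(\theta)=\mathcal E_{\lambda_\theta}(r)=\int_0^T\!\!\int_{\mathcal M}\big(F_\theta(r_t(y))-B(\theta)\big)\,dy\,\frac{dt}{t^2}.\tag{20}$$

Since $F_\theta$ is affine in $\theta$ and $B$ is concave, $\psi$ is convex.

**Lemma 7.** *For $0<h\le\min\{\theta,1-\theta\}$,*

$$\psi(\theta+h)+\psi(\theta-h)\ge2\psi(\theta)+c\,h^2\,\mathcal I(\theta).$$

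*Proof.* Integrate (7) at $z=m_\theta$ against $q_t\,\lambda_{\theta\pm h}$. The posterior of $\lambda_\theta$ satisfies $E\xi=0$, so

$$B(\theta\pm h)\le F_{\theta\pm h}\big(\mathrm{Exp}_{m_\theta}(\pm w)\big)\le F_{\theta\pm h}(m_\theta)-hp_\theta\langle G_\theta,w\rangle+C_0\,p_{\theta\pm h}|w|^2.$$

Add the two inequalities and take $w=hG_\theta/(2C_0)$. This gives

$$B(\theta+h)+B(\theta-h)\le2B(\theta)-\frac{h^2}{2C_0}\,p_\theta|G_\theta|^2.$$

Substitute this into the nonnegative integrands in (20), and apply Theorem 3 to $(\lambda_\theta,f_\theta)$. □

### D.2 Proof of Theorem 1

If $\mathcal E_\nu(r)=\infty$ for every $\nu$, any $\nu_r$ satisfies (4). Otherwise, let $\mathcal E_*=\inf_\nu\mathcal E_\nu(r)<\infty$. Lemma 7 with $\theta=h=1/2$, together with (19), gives

$$c\,\|\mu-\nu\|^2\le\mathcal E_\mu(r)+\mathcal E_\nu(r)-2\mathcal E_*.$$

Every minimizing sequence is therefore Cauchy in total variation, and there is at most one minimizer. At each $(t,y)$, the integrand in (20) is nonnegative and depends continuously on the distribution in total variation. By Fatou's lemma, the limit of a minimizing sequence is a minimizer. Call it $\nu_r$.

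Now take $\nu=\nu_r$ and any $\mu$ with $\mathcal E_\mu(r)<\infty$. Then $\psi$ is finite, convex and minimized at $0$, so it is nondecreasing. Letting $h\to0$ in Lemma 7 gives $\psi''\ge c\,\mathcal I$ in the sense of distributions on $(0,1)$. Hence the right derivative satisfies $\psi'_+(\theta)\ge c\int_0^\theta\mathcal I$, and

$$\mathcal E_\mu(r)\ge\psi(1)-\psi(0)\ge\int_0^1\psi'_+\,d\theta\ge c\int_0^1(1-\theta)\,\mathcal I(\theta)\,d\theta=c\,\mathrm{KL}(\mu\|\nu_r).\qquad\square$$

### D.3 Proof of Theorem 2

The right inequality in (5) is Theorem 1 with $r=r^\nu$.

For the left inequality, $F_\theta$ is smooth with Hessian $H_\theta\ge p_\theta\,\mathrm{Id}$. By the implicit function theorem, $B$ is twice continuously differentiable on $[0,1]$, and for $0<\theta<1$,

$$-B''(\theta)=\big\langle p_\theta G_\theta,\,H_\theta^{-1}p_\theta G_\theta\big\rangle\le p_\theta|G_\theta|^2.$$

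Since $F_\theta$ is affine in $\theta$, we have $F_1(m_0)=B(0)+B'(0)$. Taylor's formula then gives

$$F_1(m_0)-B(1)\le\int_0^1(1-\theta)\,p_\theta|G_\theta|^2\,d\theta.$$

Integrate against $dy\,dt/t^2$. The left side becomes $\mathcal E_\mu(r^\nu)$. By the second part of Theorem 3 and (19), the right side is at most $C\,\mathrm{KL}(\mu\|\nu)$. □

## E Details for Section 4

### E.1 Proof of Proposition 1

On $\mathbb R/2\pi\mathbb Z$, the heat kernel $q_t(u)$ is even and strictly decreasing on $(0,\pi)$. For a positive integer $k$, set

$$A_k(t)=\int_{-\pi}^{\pi}u\sin(ku)\,q_t(u)\,du.$$

Fix any $t_1>0$. Integration by parts gives $kA_k(t_1)\to-2\pi q_{t_1}(\pi)<0$ as $k\to\infty$ through even integers. Fix $k$ with $A_k(t_1)<0$. As $t\to0$, we have $A_k(t)/t\to k>0$. So $A_k(t)=0$ for some $t\in(0,t_1)$.

Consider the density $(1+\epsilon\cos kx)/2\pi$ at this noise level. Up to a positive factor, the posterior loss of the output $y+w$ is

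$$F(w)=\tfrac12\int_{-\pi}^{\pi}d(w,u)^2\varrho(u)\,du,\qquad\varrho(u)=q_t(u)\big(1+\epsilon\cos k(y+u)\big).$$

Its derivatives satisfy

$$F'(0)=\epsilon\sin(ky)\,A_k(t)=0,\qquad F''(w)=\int\varrho-2\pi\varrho(w+\pi).$$

When $\epsilon=0$, the function $F'$ is strictly concave on $[0,\pi]$ and vanishes at both ends. Hence $0$ is the unique minimizer of $F$, and $F''(0)>0$.

For small $\epsilon$, the function $F$ is $C^2$-close to this one, uniformly in $y$. Its minimizers therefore lie in a neighborhood of $0$ on which it is strictly convex. Since $F'(0)=0$, the unique minimizer is $w=0$ for every $y$. □

### E.2 Proof of Proposition 2

Choose $x,x'\in K$ at an arbitrarily small distance $\epsilon>0$. Let $\mu$ be the point mass at $x$, let $\nu$ be uniform on $\{x,x'\}$, and let $r=r^\nu$.

If the reweighted theorem held, applying it to the data $\nu$ would force $\nu_r=\nu$. The reweighted excess risk under $\mu$ would then be at least $\mathrm{KL}(\mu\|\nu)/C=(\log2)/C$.

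The risk of $r_t$ under $\mu$ is at most $2\,\mathrm{mmse}_t(\nu)$. In all three settings, $E\,d(X,Y_t)^4\le Ct^2$. Comparing with the rule that returns the nearer of $x$ and $x'$, Markov's inequality gives

$$\mathrm{mmse}_t(\nu)\le C\epsilon^2\min\{1,t^2/\epsilon^4\}.$$

After the substitution $t=\epsilon^2u$, the reweighted excess risk is therefore at most

$$C\int_0^{T/\epsilon^2}a(\epsilon^2u)\min\{u^{-2},1\}\,du.$$

By dominated convergence, this tends to $0$ as $\epsilon\to0$, a contradiction. □
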